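# A Gaussian linear model for least squares LDA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse linear discriminant analysis (LDA) is often computed by a penalized regression of the class labels on the features, although the labels obey no linear model. We determine how large an error is made by pretending that they do. For two normal classes with a common covariance matrix, we construct a Gaussian linear model on the observed design. Any event determined by the normalized least squares problem is at most $(3/\sqrt8)e^{5/(12(n-2))}$ times as likely for the labels as under this model. No condition on the dimension, the covariance matrix, the sparsity or the separation is needed, and the constant $3/\sqrt8\approx1.061$ is sharp. For $G$ classes the sharp constant is $(3/\sqrt8)^{G(G-1)/2}$. Limit laws that are stable under small changes of the signal size transfer with no loss. As an application we improve the known bound on the relative misclassification error of the Lassoed LDA.

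**Keywords and phrases:** High-dimensional LDA, Lasso, fixed design, von Mises–Fisher distribution.

**Contents**

1. Introduction
2. Least squares LDA and its linear model
3. Conclusions
4. Appendix

## 1. Introduction

Fisher [11] observed that the LDA direction can be computed by regressing a binary class code on the features. The connection is especially useful when the number of features $p$ exceeds the sample size $n$, because a penalty can be added to the regression. With the $\ell_1$ penalty this gives the Lassoed LDA of [19].

The theory of this method has been built separately from that of linear regression. Variable selection was treated in [19, 17]. Li and Jia [18] proved $\ell_2$ consistency and asymptotic optimality of the error rate. They stressed that their conclusions resemble those for regression, but need harder proofs because the labels are not a linear signal plus noise. [13] obtained estimation and prediction bounds for several classes, and named the same obstacle to the use of regression results. [6] reduced the classification error to the error of a generic regression estimator, which must still be bounded without a linear model.

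Classical theory contains one exception. The null distributions of the regression $t$ and $F$ statistics remain exact when the response is a class label [12, 3]. That fact concerns particular tests with $p<n$, and gives no information about the distribution of a penalized estimator.

We therefore ask how far, given the design, the least squares problem for the labels is from that of a true Gaussian linear model. We know of no earlier answer. Our contributions are the following.

1. For two classes, the likelihood ratio between the two problems is bounded by an explicit number that depends only on $n$ and tends to $3/\sqrt8$. Fixed-design probability and risk bounds for the estimated direction thus hold for LDA with a loss of about six percent.
2. Exact levels and locally stable limit laws carry over with no loss.
3. For $G$ classes the limiting bound has one factor $3/\sqrt8$ for each pair of classes. It is sharp for every $G\ge2$, and we find the best constant at each separation.

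The comparison is conditional on the design. This matters because much of Lasso theory is stated for a fixed design and independent Gaussian errors, whereas in LDA the labels are fixed and the design is random.

Section 2 reviews least squares LDA, states the results and applies them to the Lassoed LDA. Section 3 concludes, and the proofs are collected in the appendix (Section 4).

## 2. Least squares LDA and its linear model

We mostly follow the notation of [18]. There are $n_g\ge1$ independent observations from $\mathrm N(\mu^{(g)},\Sigma)$, $g=1,2$, with $\Sigma$ positive definite. Put $n=n_1+n_2$, $\theta_n=n_1/n$, $\mu=(\mu^{(1)}+\mu^{(2)})/2$ and
$$\delta=\mu^{(1)}-\mu^{(2)},\quad \beta^*=\Sigma^{-1}\delta,\quad \Delta_p^2=\delta^{\rm T}\beta^*,\quad \omega_n=\theta_n(1-\theta_n)\Delta_p^2 .$$
The maximum likelihood estimates are $\hat\mu,\hat\delta,\hat\Sigma$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $C$ denotes a positive constant that may change between occurrences.

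### 2.1. Review of least squares LDA

Let $\tilde y$ be the centered vector of $\pm1$ labels and $X$ the centered design. We identify the space of centered vectors isometrically with $\mathbb R^d$, where $d=n-1$. With $u=\tilde y/\|\tilde y\|$, the rows of
$$X-\sqrt{n\theta_n(1-\theta_n)}\,u\delta^{\rm T}$$
are then $d$ independent $\mathrm N(0,\Sigma)$ vectors.

The Lassoed LDA minimizes $\|\tilde y-X\beta\|^2/(2n)+\lambda\|\beta\|_1$ and classifies $x$ by the sign of $(x-\hat\mu)^{\rm T}\hat\beta$. Its population target [18] is
$$\tilde\beta=\frac{2\theta_n(1-\theta_n)}{1+\omega_n}\,\beta^* .$$
Write $T=X^{\rm T}X$.

**Definition 2.1.** A *least squares statistic* of a nonzero response $y$ is a measurable function
$$h[y]=h\big(T,\;X^{\rm T}y/\|y\|\big).$$
The function may involve the unknown parameters, so it can be a loss or the indicator of an error.

Since $\|\tilde y\|$ is deterministic, penalized least squares estimators are of this form, as are their solution paths. In fact
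$$X^{\rm T}u=\sqrt{n\theta_n(1-\theta_n)}\,\hat\delta,\qquad n\hat\Sigma=T-X^{\rm T}uu^{\rm T}X,$$
so every function of $(\hat\delta,\hat\Sigma)$ is covered. This includes the direction estimates of [7, 8].

### 2.2. Comparison inequality

Define $\kappa\ge0$, $c\ge0$ and $r>0$ by
$$\kappa=\sqrt{n\theta_n(1-\theta_n)}\,\|X\beta^*\|,\qquad cr=\kappa,\qquad r^2=c^2+d. \tag{2.1}$$
Our linear model is
$$y^\circ=X\tilde\beta+\sigma\varepsilon,\qquad \sigma^2=\frac{4\theta_n(1-\theta_n)\,r^2}{n(1+\omega_n)^2}, \tag{2.2}$$
where $\varepsilon\sim\mathrm N(0,I_d)$ is independent of $X$. The noise level is a function of $T$, chosen so that $\|X\tilde\beta\|/\sigma=c$.

**Theorem 2.2.** *Let $n\ge3$, and put*
$$b_n=\exp\Big\{\frac5{12(n-2)}\Big\},\qquad K_n=\frac3{\sqrt8}\,b_n .$$
*For all $p,n_1,n_2,\delta,\Sigma$ and every least squares statistic $h\ge0$, almost surely*
$$\mathrm E\big(h[\tilde y]\mid T\big)\le K_n\,\mathrm E\big(h[y^\circ]\mid X\big).$$

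We have $K_n<1.1$ for $n\ge14$. The conditional laws of $h[\tilde y]$ and $h[y^\circ]$ are also within total variation distance $1-1/K_n$, whose limit is less than $0.058$.

To use the theorem, suppose a regression result bounds the probability of an error by $\alpha$, for every noise level and every design whose Gram matrix lies in a set $\mathcal T$. If the error is described by a least squares statistic, its probability in LDA is at most
$$K_n\alpha+P(T\notin\mathcal T).$$
Examples are failure of the Lasso path to contain the true support, and a large angle between $\beta^*$ and every point of a Slope path [4]. Bounds on expected losses transfer in the same way.

The model (2.2) has the expected scale. The variable $\kappa^2$ is $n\omega_n$ times a noncentral $\chi^2_d$ variable with mean $d+n\omega_n$. Hence $r^2/\{n(1+\omega_n)\}\to1$ in probability, uniformly in the parameters. It follows that $\sigma^2$ is asymptotic to the population residual variance $4\theta_n(1-\theta_n)/(1+\omega_n)$, and that $\|y^\circ\|/\|\tilde y\|\to1$. Normalizing the response therefore changes a Lasso penalty level only by a factor $1+o_P(1)$.

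The proof has two parts. Let $u_0=X\beta^*/\|X\beta^*\|$, or any fixed unit vector if $\delta=0$. With respect to the uniform probability $dv$ on the unit sphere of $\mathbb R^d$, the von Mises–Fisher density is
$$f(v)=\frac{\exp(\kappa u_0^{\rm T}v)}{M(\kappa)},\qquad M(\kappa)=\int\exp(\kappa u_0^{\rm T}v)\,dv .$$

**Lemma 2.3.** *For every nonnegative or bounded least squares statistic,*
$$\mathrm E\big(h[\tilde y]\mid T\big)=\int h(T,X^{\rm T}v)f(v)\,dv .$$

This follows by averaging over the orthogonal group, a classical device for the noncentral Wishart distribution [16]. The main step is the next inequality.

**Theorem 2.4.** *Let $d=n-1\ge2$, $c\ge0$, $r^2=c^2+d$, $\kappa=cr$ and $t=c/r$. Let $g$ be the density of the direction of a $\mathrm N(cu_0,I_d)$ vector. Then, for every unit vector $v$,*
$$\frac{f(v)}{g(v)}\le b_n\sqrt{1+\tfrac12t^2(1-t^2)} .$$

It is well known that $f$ arises by conditioning a normal vector on its length, and that $f$ and the projected normal density $g$ can be matched closely [20]. Theorem 2.4 gives a bound that is uniform in the dimension, the concentration and the point $v$. Uniformity in $v$ is what preserves very small error probabilities.

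### 2.3. Limit laws

A factor of $1.061$ is harmless in an error bound, but it would spoil a central limit theorem. It disappears when the regression statement also holds at neighboring signal sizes.

If $\delta=0$, the conditional laws of $h[\tilde y]$ and $h[y^\circ]$ agree exactly by Lemma 2.3. Otherwise put $y_s=su_0+\varepsilon$ for $s\in\mathbb R$. This is a linear model with coefficient proportional to $\beta^*$, and $y_c=y^\circ/\sigma$.

**Theorem 2.5.** *Let $n\ge9$ and $\delta\ne0$. For a least squares statistic $0\le h\le1$ and a number $\alpha\in[0,1]$, put*
$$\eta=\sup_{s\in\mathbb R}\,e^{-(s-c)^2/8}\,\big|\mathrm E(h[y_s]\mid X)-\alpha\big| .$$
*Then almost surely*
$$\big|\mathrm E(h[\tilde y]\mid T)-\alpha\big|\le3\sqrt\eta .$$

The case $\eta=0$ contains the classical exactness of the $t$ and $F$ tests. The case of small $\eta$ applies to approximate fixed-design inference, such as that based on the debiased Lasso [21].

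In particular, suppose that $\mathrm E(h_n[y_{c+a}]\mid X)\to\alpha$ in probability for each fixed real $a$. This conditional expectation is 1-Lipschitz in $a$, so $\eta\to0$ in probability. Hence $\mathrm E\,h_n[\tilde y]\to\alpha$, however fast $p$ and $\Delta_p$ grow.

Arguments based only on symmetry also remain exact. The knockoff+ procedure of [2] builds its knockoffs from $X$, a matrix function of $T$, and a $d\times p$ matrix $\tilde U$ with orthonormal columns orthogonal to $X$.

**Corollary 2.6.** *Let $n>2p$ and draw $\tilde U$ uniformly from these matrices. Then knockoff+, applied to $(X,\tilde y)$, controls the false discovery rate for the hypotheses $\beta_j^*=0$ at its nominal level.*

For a different route to knockoffs with unknown design parameters, see [14].

### 2.4. Several classes and sharpness

Now take $G\ge2$ nonempty normal classes with common covariance $\Sigma$, and let $k=G-1$. Let the $d\times k$ matrix $U$ be an orthonormal basis for the span of the centered class indicators. Then $\mathrm EX=UB^{\rm T}$ for a $p\times k$ matrix $B$, and the columns of $\Theta=\Sigma^{-1}B$ span the discriminant subspace.

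For a $d\times k$ response $Y$ of full rank, let $P_Y$ be the projection onto its columns. In this subsection
$$h[Y]=h(T,X^{\rm T}P_YX).$$
Thus $h[U]$ is an arbitrary function of the total and between-class scatter matrices. An example is the subspace estimated by group-penalized optimal scoring [13].

Put $F=X\Theta$, and define the positive definite matrix $D$ and the response $Y^\circ$ by
$$D^2=\tfrac d2I+\big(\tfrac{d^2}4I+F^{\rm T}F\big)^{1/2},\qquad Y^\circ=X\Theta+\mathcal ED .$$
Here $\mathcal E$ has independent standard normal entries and is independent of $X$. Write the eigenvalues of $D^2$ as $d(1+\hat\omega_i)$, in decreasing order, and set
$$L(x,y)=1+\frac{xy}{(x+y)(1+x)(1+y)},\qquad L(0,0)=1 .$$
The denominator is at least $8xy$, so $L\le9/8$, with equality at $x=y=1$.

**Theorem 2.7.** *Fix $G$. For every $h\ge0$, almost surely*
$$\mathrm E\big(h[U]\mid T\big)\le(1+o(1))\prod_{1\le i\le j\le k}L(\hat\omega_i,\hat\omega_j)^{1/2}\;\mathrm E\big(h[Y^\circ]\mid X\big)$$
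*as $n\to\infty$, where $o(1)$ depends only on $n$ and $G$. The product is at most $(3/\sqrt8)^{G(G-1)/2}$.*

No other scaling of the coefficients or choice of noise covariance does better.

**Theorem 2.8.** *Suppose that the ordered eigenvalues of $B^{\rm T}\Sigma^{-1}B/n$ converge to $\bar\omega_1,\dots,\bar\omega_k\in(0,\infty)$. Let $K<\prod_{i\le j}L(\bar\omega_i,\bar\omega_j)^{1/2}$. There are indicators $h_n$ such that, with probability tending to one,*
$$\mathrm E\big(h_n[U]\mid T\big)>K\sup_{A_1,A_2}\mathrm E\big(h_n[X\Theta A_1+\mathcal EA_2]\mid X\big).$$
*The supremum is over all $k\times k$ matrices with $A_2$ invertible.*

When $p=k$, the supremum covers every Gaussian linear model on the design $X$. Taking all $\bar\omega_i=1$ shows that the limiting constants in Theorems 2.2 and 2.7 are sharp. For two balanced classes the worst case is $\Delta_p=2$. The best constant tends to one for both weak and strong separation.

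### 2.5. Asymptotic optimality

We return to two classes and to the error rate studied in [18]. Let $S$ be the support of $\beta^*$, $q=|S|$ and $p\ge2$. We use three conditions.

**(C1)** $q\log p=o(n)$.

**(C2)** $\theta_n(1-\theta_n)$ and $\Delta_p$ exceed a positive constant, and $\lambda_{\max}(\Sigma)\le\ell$ for a constant $\ell$.

**(C3)** For a constant $\gamma>0$, with probability $1-O(p^{-1})$, we have $\|Xv\|^2\ge n\gamma\|v\|^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$.

By (2.2), the noise level is of order $1/\Delta_p$, so the penalty should decrease as the classes separate. The square-root Lasso [5] makes this adjustment automatically:
$$\hat\beta\in\arg\min_\beta\ \frac{\|\tilde y-X\beta\|}{\sqrt n}+\lambda_0\|\beta\|_1,\qquad\lambda_0=16\sqrt{\frac{\ell\log p}n}. \tag{2.3}$$
Whenever its residual is nonzero, it is the Lassoed LDA with $\lambda=\lambda_0\|\tilde y-X\hat\beta\|/\sqrt n$. Let $R_n$ be its conditional misclassification rate under equal class weights, and let $R=\Phi(-\Delta_p/2)$ be the Bayes rate.

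**Theorem 2.9.** *Under (C1)–(C3), with probability $1-O(p^{-1})$,*
$$\log\frac{R_n}R\le C\,\Delta_p^2\,\frac{q\log p}n\qquad\text{and}\qquad R_n-R\le C\,\frac{q\log p}n .$$

The bound in [18] is $R_n/R-1=O(\Delta_p^3\sqrt{q\log p/n})$, under additional conditions. When $\Delta_p^2\asymp q$, it requires $q^4\log p=o(n)$ for $R_n/R\to1$, whereas $q^2\log p=o(n)$ now suffices.

For bounded $\Delta_p$, [8] proved that $q\log p/n$ is the minimax rate of the excess error when $\log p\asymp\log(p/q)$. For growing $\Delta_p$, their bound for a different estimator has the form $e^{-(1/8+o(1))\Delta_p^2}\,q\log p/n$ and assumes $\Delta_p^2q\log p=o(n)$. Theorem 2.9 has no unspecified term in the exponent and no upper restriction on $\Delta_p$.

## 3. Conclusions

For normal classes, the absence of a linear model has little effect on least squares statistics. Error probabilities exceed those of a fixed-design Gaussian regression by at most a universal factor, and locally stable limit laws are unchanged. Many questions about sparse LDA can therefore be answered by checking the design conditions of a regression theorem.

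Our argument relies on normality and a common covariance matrix. It does not cover procedures that use individual rows, such as ordinary cross-validation. The result for several classes is asymptotic with $G$ fixed, and we have not treated growing $G$.

## 4. Appendix

We first deduce Theorem 2.2 from Lemma 2.3 and Theorem 2.4, and then prove these two results. The remaining proofs follow in order.

### 4.1. Proof of Theorem 2.2

Given $X$, we have $y^\circ/\sigma\sim\mathrm N(cu_0,I_d)$. Hence $\mathrm E(h[y^\circ]\mid X)=\int h(T,X^{\rm T}v)g(v)\,dv$. Since $t^2(1-t^2)\le1/4$, Theorem 2.4 gives $f\le K_ng$. Now apply Lemma 2.3. □

### 4.2. Proof of Lemma 2.3

We prove the version for any number of classes. Let $dV$ be the uniform probability on $d\times k$ matrices with orthonormal columns. We claim that
$$\mathrm E\{h(T,X^{\rm T}U)\mid T\}=\frac{\int h(T,X^{\rm T}V)\exp(\operatorname{tr}F^{\rm T}V)\,dV}{\int\exp(\operatorname{tr}F^{\rm T}V)\,dV}. \tag{4.1}$$
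For $k=1$ and $U=u$ we have $F=\kappa u_0$, which gives the lemma.

Let $O$ be an independent uniform $d\times d$ orthogonal matrix. Replacing $(X,U)$ by $(X',U')=(OX,OU)$ leaves $T$ and $X^{\rm T}U$ unchanged. The matrix $U'$ is uniform, and given $U'$ the rows of $X'-U'B^{\rm T}$ are independent $\mathrm N(0,\Sigma)$. The joint density is therefore proportional to
$$\exp\big\{-\tfrac12\operatorname{tr}(\Sigma^{-1}X'^{\rm T}X')+\operatorname{tr}(U'^{\rm T}X'\Theta)\big\}.$$
So the conditional expectation of $h$ given $X'$ is the right side of (4.1), evaluated at $X'$. That expression is unchanged by left multiplication of $X'$ by an orthogonal matrix. It is thus a function of $T$, and may be evaluated at $X$. □

### 4.3. Proof of Theorem 2.4

#### 4.3.1. Two lemmas

Let $J$ be the remainder in Stirling's formula and let $\psi=\Gamma'/\Gamma$, so that
$$\Gamma(x)=\sqrt{2\pi/x}\;x^xe^{-x+J(x)},\qquad \psi(x)=\log x-\frac1{2x}+J'(x).$$
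The function $J$ is positive, decreasing and convex on $(0,\infty)$, and
$$\frac1{12x}-\frac1{360x^3}<J(x)<\frac1{12x},\qquad -J'(x)<\frac1{12x^2}; \tag{4.2}$$
see [1].

The length of a $\mathrm N(cu_0,I_d)$ vector has density
$$\chi_c(\rho)=\chi_0(\rho)e^{-c^2/2}M(c\rho),\qquad \chi_0(\rho)=\frac{\rho^{d-1}e^{-\rho^2/2}}{2^{d/2-1}\Gamma(d/2)} . \tag{4.3}$$
Both lemmas use Jensen's inequality, the first under a gamma law and the second under a beta law.

**Lemma 4.1.** *For all $x\in\mathbb R$ and $r>0$,*
$$\int_0^\infty\frac{\chi_0(\rho)}{\chi_0(r)}\,e^{x(\rho-r)}\,d\rho\ge r\sqrt{\frac{2\pi}{d+r^2}} .$$

*Proof.* Let $Z$ have the gamma law with shape and rate both equal to $a=d+r^2$. After the substitution $\rho=rz$, the integral equals
$$r\,\frac{\Gamma(a)e^a}{a^a}\;\mathrm E\exp\Big\{-r^2\log Z-\frac{r^2}2(Z-1)^2+(xr+d)(Z-1)\Big\}.$$
We have $\mathrm EZ=1$, $\operatorname{Var}Z=1/a$ and $\mathrm E\log Z=\psi(a)-\log a$. By Jensen's inequality the expression is at least $r\sqrt{2\pi/a}\,\exp\{J(a)-r^2J'(a)\}$, and the last exponent is positive. □

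**Lemma 4.2.** *In the setting of Theorem 2.4,*
$$\chi_c(r)\ge \frac1{b_n\sqrt{\pi(1+t^2)}} .$$

*Proof.* Put $m=(d-1)/2$, and let $\mathrm B$ denote the beta function. For uniform $v$, the variable $(1+u_0^{\rm T}v)/2$ has the Beta$(m,m)$ law. Therefore
$$I:=\mathrm B(m,m)M(\kappa)=\int_0^1e^{\kappa(2z-1)}\{z(1-z)\}^{m-1}dz .$$
Set
$$z_1=\frac{1+t}2,\qquad z_2=\frac{1-t}2,\qquad a=m\Big(\frac1{z_1z_2}-2\Big),\qquad a_i=az_i .$$
Then $a_1=m(1+t^2)/(1-t)\ge m$, and $a_2=m(1+t^2)/(1+t)$ lies in $[4m/5,m]$.

Jensen's inequality under the Beta$(a_1,a_2)$ law gives
$$\log I\ge\kappa t+\log\mathrm B(a_1,a_2)+\sum_{i=1}^2(m-a_i)\{\psi(a_i)-\psi(a)\}.$$
The choice of $a$ makes $\sum_i(m-a_i)(1/a-1/a_i)=0$. Expressing $\Gamma$ and $\psi$ through $J$, we obtain
$$\log I\ge\kappa t+m\log(z_1z_2)+\frac12\log\frac{2\pi}{az_1z_2}+e_1+e_2,$$
where
$$e_1=J(a_1)-J(a)+(a_1-m)\{J'(a)-J'(a_1)\},$$
$$e_2=J(a_2)-(m-a_2)\{J'(a)-J'(a_2)\}.$$
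Monotonicity and convexity of $J$ give $e_1\ge0$. Since $m-a_2\le a_2/4$ and $a_2\ge2/5$, the bounds (4.2) give $e_2\ge J(a_2)-1/(48a_2)\ge0$.

Now $\kappa t=c^2$, $z_1z_2=d/(4r^2)$ and $az_1z_2=m(1+t^2)/2$. Hence
$$I\ge e^{c^2}\Big(\frac d{4r^2}\Big)^m\sqrt{\frac{4\pi}{m(1+t^2)}} .$$
Insert this into (4.3), and use $\mathrm B(m,m)=2^{1-2m}\sqrt\pi\,\Gamma(m)/\Gamma(d/2)$. The result is
$$\chi_c(r)\ge\frac{\sqrt2\,(d/2)^me^{-d/2}}{\Gamma(m)\sqrt{m(1+t^2)}}=\frac{(1+\frac1{2m})^m\,e^{-1/2-J(m)}}{\sqrt{\pi(1+t^2)}} .$$
The last numerator is at least $\exp\{-1/(8m)-1/(12m)\}=1/b_n$. □

#### 4.3.2. Proof of Theorem 2.4

Put $x=c\,u_0^{\rm T}v$. Polar coordinates give $g(v)=e^{-c^2/2}\int_0^\infty\chi_0(\rho)e^{x\rho}d\rho$. Since $\kappa=cr$, formula (4.3) gives $\chi_c(r)f(v)=e^{-c^2/2}\chi_0(r)e^{xr}$. By the two lemmas and the identity $d/r^2=1-t^2$,
$$\frac{g(v)}{f(v)}=\chi_c(r)\int_0^\infty\frac{\chi_0(\rho)}{\chi_0(r)}e^{x(\rho-r)}d\rho\ge\frac1{b_n}\sqrt{\frac2{(1+t^2)(2-t^2)}} .$$
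Finally, $(1+t^2)(2-t^2)=2+t^2(1-t^2)$. □

### 4.4. Proof of Theorem 2.5

We recover the law conditional on the length by Fourier inversion. The idea parallels analytic depoissonization [15]. Fix $X$, put $\bar h(y)=h[y]-\alpha$, and define the entire function
$$\Psi(z)=\mathrm E\big\{\bar h(\varepsilon)\exp(z\,u_0^{\rm T}\varepsilon-z^2/2)\big\}.$$
For real $s$ we have $\Psi(s)=\mathrm E\bar h(y_s)$. Since $|\bar h|\le1$, we also have $|\Psi(z)|\le\exp\{(\operatorname{Im}z)^2/2\}$.

**Step one.** The function $\Psi_1(z)=e^{-(z-c)^2/8}\Psi(z)$ is bounded in modulus by $\eta$ on the real line, and by $\exp\{5(\operatorname{Im}z)^2/8\}$ everywhere. Apply the three-lines theorem between heights $0$ and $2\operatorname{Im}z$. It gives $|\Psi_1(z)|\le\sqrt\eta\,\exp\{5(\operatorname{Im}z)^2/4\}$, that is,
$$|\Psi(z)|\le\sqrt\eta\,\exp\big\{(\operatorname{Im}z)^2+|z-c|^2/8\big\}. \tag{4.4}$$

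**Step two.** For real $\tau<1/2$, put $w=(1-2\tau)^{-1/2}$. Since $\bar h$ is invariant under positive scaling, a change of variables gives
$$\mathrm E\big\{\bar h(y_c)e^{\tau\|y_c\|^2}\big\}=w^d\,e^{c^2(w^2-1)/2}\,\Psi(cw). \tag{4.5}$$
By analytic continuation this holds for $\operatorname{Re}\tau<1/2$.

Take $\tau=\mathrm i\xi$ with $2\xi=\tan\phi$ and $|\phi|<\pi/2$. Then $w=\sqrt{\cos\phi}\,e^{\mathrm i\phi/2}$, and
$$\operatorname{Re}(w^2-1)=-\sin^2\phi,\qquad(\operatorname{Im}w)^2\le\tfrac14\sin^2\phi,\qquad|w-1|\le|w^2-1|=|\sin\phi| .$$
By (4.4), the modulus of (4.5) is at most $\sqrt\eta\,(\cos\phi)^{d/2}\exp(-c^2\sin^2\phi/8)$.

**Step three.** As a function of $\xi$, (4.5) is the Fourier transform of a signed density for $\|y_c\|^2$. This density is continuous at $r^2$, where it equals $\{\chi_c(r)/(2r)\}\int\bar hf\,dv$. Fourier inversion and the substitution $x=\sin\phi$ give
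$$\frac{\chi_c(r)}{2r}\Big|\int\bar hf\,dv\Big|\le\frac{\sqrt\eta}{4\pi}\int_{-1}^1(1-x^2)^{(d-6)/4}e^{-c^2x^2/8}dx\le\sqrt{\frac{\eta}{4\pi(d-6+c^2/2)}} .$$
Lemma 4.2 gives $\chi_c(r)/(2r)\ge b_n^{-1}\{4\pi(d+2c^2)\}^{-1/2}$. For $d\ge8$ we have $d+2c^2\le4(d-6+c^2/2)$. Hence $|\int\bar hf\,dv|\le2b_n\sqrt\eta\le3\sqrt\eta$, and Lemma 2.3 completes the proof. □

### 4.5. Proof of Corollary 2.6

Let $\tilde X$ be the knockoff matrix and $W_1,\dots,W_p$ the knockoff statistics. By [2, Lemma 1 and the proof of Theorem 2], knockoff+ controls the false discovery rate if the joint law of these statistics is invariant under changing the sign of any null $W_j$.

Given $X$, the law of $\tilde U^{\rm T}u$ depends only on $1-u^{\rm T}XT^{-1}X^{\rm T}u$. After averaging over $\tilde U$, any bounded function of the $W_j$ is therefore a least squares statistic. By Lemma 2.3, we may replace $u$ by a vector with density $f$, independent of $\tilde U$ given $X$.

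If $X_j=\tilde X_j$, then $W_j=0$. Otherwise, reflection in the hyperplane orthogonal to $X_j-\tilde X_j$ swaps these two columns and fixes all the others. Applied to the response, it changes the sign of $W_j$ alone. If $\beta_j^*=0$, it fixes $X\beta^*$ and so preserves $f$. □

### 4.6. Proof of Theorem 2.7

Fix $X$. Multiplying $F$ on the right by an orthogonal matrix changes neither side, so we may take $D=\operatorname{diag}(r_i)$. Put $c_i^2=r_i^2-d$ and $\Lambda=FD^{-1}$. Then $\Lambda^{\rm T}\Lambda=\operatorname{diag}(c_i^2)$, and $Y^\circ$ has the same column space as $Y=\Lambda+\mathcal E$. All error terms below are uniform in the $c_i$.

**Step one.** We use the polar decomposition $Y=VW^{1/2}$, as in [9]. Let $w_\Lambda$ be the density of $W=Y^{\rm T}Y$ with respect to $\prod_{i\le j}dW_{ij}$. The joint density of $(V,W)$ is
$$w_0(W)\exp\{\operatorname{tr}(\Lambda^{\rm T}VW^{1/2})-\|\Lambda\|^2/2\}.$$
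In particular, with $M=\int\exp(\operatorname{tr}F^{\rm T}V)\,dV$,
$$w_\Lambda(D^2)=w_0(D^2)e^{-\|\Lambda\|^2/2}M.$$

The statistic $h[V]$ is unchanged when $V$ is replaced by $VQ$ with $Q$ orthogonal. By (4.1), it suffices to compare the averages over uniform $Q$,
$$\bar f(V)=\frac1M\int e^{\operatorname{tr}F^{\rm T}VQ}dQ,\qquad \bar g(V)=e^{-\|\Lambda\|^2/2}\iint w_0(W)\,e^{\operatorname{tr}\Lambda^{\rm T}VQW^{1/2}}dQ\,dW .$$

Let $A$ be a bounded random $k\times k$ matrix such that $\mathrm EA=D$ and $W_*=A^{\rm T}A$ has a density $\nu$. In the integral over $Q$, the matrix $W_*^{1/2}$ can be replaced by $A$. Restrict the $W$ integral to $\{\nu>0\}$ and apply Jensen's inequality for each $Q$. This gives, for all $V$,
$$\frac{\bar g(V)}{\bar f(V)}\ge w_\Lambda(D^2)\,\exp\Big\{\mathrm E\log\frac{w_0(W_*)}{w_0(D^2)\,\nu(W_*)}\Big\}. \tag{4.6}$$

**Step two.** We show that
$$w_\Lambda(D^2)=(1+o(1))\prod_{i\le j}(2\pi s_{ij}^2)^{-1/2},\qquad s_{ij}^2=(1+1_{i=j})(d+c_i^2+c_j^2). \tag{4.7}$$
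We have $\mathrm EW=D^2$ and, for symmetric $H$,
$$\mathrm Ee^{\mathrm i\operatorname{tr}HW}=\det(I-2\mathrm iH)^{-d/2}\exp\big[\mathrm i\operatorname{tr}\{\Lambda^{\rm T}\Lambda H(I-2\mathrm iH)^{-1}\}\big].$$
Choose $H$ so that $\operatorname{tr}HW=\sum_{i\le j}\xi_{ij}W_{ij}/s_{ij}$. Put $a=d\operatorname{tr}H^2$ and $b=\operatorname{tr}(\Lambda^{\rm T}\Lambda H^2)$. Then $2a+4b=\|\xi\|^2$.

For fixed $\xi$ we have $\|H\|=O(d^{-1/2})$. The logarithm of the centered characteristic function is therefore $-a-2b+O(d^{-1/2})$, which tends to $-\|\xi\|^2/2$.

For all $\xi$ and $d\ge4k^2$, the modulus of the characteristic function is at most
$$(1+4a/d)^{-d/4}\exp\Big(-\frac{2b}{1+4a/d}\Big)\le C(1+a)^{-k^2}\Big(1+\frac b{1+a}\Big)^{-k^2}\le C(1+\|\xi\|^2)^{-k^2}.$$
This bound is integrable in dimension $k(k+1)/2$. Fourier inversion and dominated convergence, along any sequence of matrices $\Lambda$, prove (4.7).

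**Step three.** Fix $\tau>0$. Let $\zeta_{ij}=\zeta_{ji}$, $i\le j$, be independent standard normal variables conditioned to lie in $[-\tau,\tau]$. Take $A=D+\Xi$ with $\Xi_{ij}=\alpha_{ij}\zeta_{ij}$. The coefficients $\alpha_{ij}\ge0$ are determined by $\alpha_{ii}^2(1+d/r_i^2)=1$ and, for $i<j$, by
$$(\alpha_{ij},\alpha_{ji})\propto\Big(\frac{c_i^2}{r_i},\frac{c_j^2}{r_j}\Big),\qquad \alpha_{ij}^2+\alpha_{ji}^2+\frac{2d\,\alpha_{ij}\alpha_{ji}}{r_ir_j}=1 .$$
If $c_i=c_j=0$, take both coefficients equal to $1/2$.

Put $v_{ij}=r_i\alpha_{ij}+r_j\alpha_{ji}$. Then $\alpha_{ij}\le1$ and $v_{ij}\ge\sqrt d$. Direct calculation gives
$$v_{ij}^2=(1+1_{i=j})\frac{(c_i^2+c_j^2)r_i^2r_j^2}{c_i^2c_j^2+d(c_i^2+c_j^2)}=\frac{s_{ij}^2}{L(\hat\omega_i,\hat\omega_j)}, \tag{4.8}$$
where the last expression also covers $c_i=c_j=0$.

We have $(W_*-D^2)_{ij}/v_{ij}=\zeta_{ij}+(\Xi^{\rm T}\Xi)_{ij}/v_{ij}$. On the cube, this map of $\zeta$ differs from the identity by $O(d^{-1/2})$, together with its first derivatives. For large $d$ it is injective with Jacobian $1+O(d^{-1/2})$. Hence
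$$-\mathrm E\log\nu(W_*)=\sum_{i\le j}\Big[\log\big\{\sqrt{2\pi}\,(2\Phi(\tau)-1)\,v_{ij}\big\}+\tfrac12\mathrm E\zeta_{ij}^2\Big]+O(d^{-1/2}).$$

On the other hand,
$$\log\frac{w_0(W_*)}{w_0(D^2)}=(d-k-1)\log\det(I+D^{-1}\Xi)-\operatorname{tr}(D\Xi)-\tfrac12\|\Xi\|^2 .$$
Since $\mathrm E\Xi=0$ and $\|D^{-1}\Xi\|=O(d^{-1/2})$, its expectation is
$$-\tfrac12\mathrm E\big[\|\Xi\|^2+d\operatorname{tr}\{(D^{-1}\Xi)^2\}\big]+O(d^{-1/2})=-\tfrac12\sum_{i\le j}\mathrm E\zeta_{ij}^2+O(d^{-1/2}).$$

Substituting these expressions and (4.7) into (4.6) gives
$$\frac{\bar g(V)}{\bar f(V)}\ge(1+o(1))\prod_{i\le j}(2\Phi(\tau)-1)\frac{v_{ij}}{s_{ij}} .$$
Let $d\to\infty$ and then $\tau\to\infty$, and use (4.8). □

### 4.7. Proof of Theorem 2.8

With $\Omega=B^{\rm T}\Sigma^{-1}B$, we have $F^{\rm T}F=\Omega^2+d\,\Omega+O_P(n^{3/2})$. The eigenvalues of $F^{\rm T}F$ are $d^2\hat\omega_i(1+\hat\omega_i)$, so $\hat\omega_i\to\bar\omega_i$ in probability. It suffices to work along deterministic designs for which this convergence holds.

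After the rotation used in Section 4.6, write $F=U_0\operatorname{diag}(c_ir_i)$, where $U_0$ has orthonormal columns. Define
$$N[Y]=(I-U_0^{\rm T}P_YU_0)^{-1}-I,\qquad N_0=\operatorname{diag}(\hat\omega_i).$$
Given $\Theta$, these are functions of $T$ and $X^{\rm T}P_YX$. For $\epsilon>0$, let $h_n[Y]$ indicate that all entries of $\sqrt d\,(N[Y]-N_0)$ lie in $[-\epsilon,\epsilon]$. Put
$$\tau_{ij}^2=(1+1_{i=j})(\bar\omega_i+\bar\omega_j+\bar\omega_i\bar\omega_j).$$

**Step one: the labels.** For uniform $V$, the matrix $Z=U_0^{\rm T}V$ has density proportional to $\det(I-ZZ^{\rm T})^{(d-2k-1)/2}$ on $\{ZZ^{\rm T}\prec I\}$; see [10, Chapter 7]. Under (4.1) this density is multiplied by $\exp(\sum_ic_ir_iZ_{ii})$. The product is log-concave, because
$$\det(I-ZZ^{\rm T})=\det\begin{pmatrix}I&Z\\Z^{\rm T}&I\end{pmatrix}.$$

Put $t_i=c_i/r_i$ and $Z=\operatorname{diag}(t_i)+H/\sqrt d$. Since $c_ir_i=dt_i/(1-t_i^2)$, the log density of $H$ is, up to a constant and locally uniformly,
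$$-\frac12\sum_{i,j}\frac{H_{ij}^2+t_it_jH_{ij}H_{ji}}{(1-t_i^2)(1-t_j^2)}+o(1).$$
The limiting quadratic form is negative definite. Concavity then supplies an integrable exponential envelope, so $H$ converges to the corresponding normal law. Moreover,
$$\sqrt d\,(N[V]-N_0)_{ij}=\frac{t_jH_{ij}+t_iH_{ji}}{(1-t_i^2)(1-t_j^2)}+o_P(1).$$
For $i\le j$, these entries converge to independent centered normal variables with variances
$$(1+1_{i=j})\frac{(\bar\omega_i+\bar\omega_j)(1+\bar\omega_i)(1+\bar\omega_j)}{1+\bar\omega_i+\bar\omega_j}=\frac{\tau_{ij}^2}{L(\bar\omega_i,\bar\omega_j)} .$$

**Step two: the linear models.** Each response in the supremum has the same column space as $U_0A+\mathcal E$ for some $A$. By the Woodbury identity, $N$ then has the law of
$$(A+Z_0)W^{-1}(A+Z_0)^{\rm T}.$$
Here $Z_0$ is a standard normal $k\times k$ matrix, and $W$ is an independent standard Wishart matrix with $d-k$ degrees of freedom.

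Take any sequence $A=A_d$ and pass to subsequences. If $\|A\|/\sqrt d\to\infty$, then $\mathrm Eh_n\to0$. If $A/\sqrt d\to\bar A$, then
$$\sqrt d\,(N-AA^{\rm T}/d)\ \Rightarrow\ \bar AZ_0^{\rm T}+Z_0\bar A^{\rm T}-\bar AZ_1\bar A^{\rm T}.$$
The matrix $Z_1$ is symmetric and independent of $Z_0$, with independent $\mathrm N(0,1+1_{i=j})$ entries for $i\le j$.

If $\sqrt d\,\|AA^{\rm T}/d-N_0\|\to\infty$, then again $\mathrm Eh_n\to0$. Otherwise $\bar A\bar A^{\rm T}=\operatorname{diag}(\bar\omega_i)$. Along a further subsequence, the entries of $\sqrt d\,(N-N_0)$ with $i\le j$ then converge to independent normal variables with variances $\tau_{ij}^2$ and some means. The probability of a centered interval is largest at mean zero. Therefore
$$\limsup_n\,\sup_A\mathrm Eh_n\le\prod_{i\le j}\{2\Phi(\epsilon/\tau_{ij})-1\}.$$

By step one, the limit for the labels is the same product with each $\tau_{ij}$ divided by $L(\bar\omega_i,\bar\omega_j)^{1/2}$. As $\epsilon\to0$, the ratio of the two products tends to $\prod_{i\le j}L(\bar\omega_i,\bar\omega_j)^{1/2}$. A sufficiently small fixed $\epsilon$ proves the theorem. □

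### 4.8. Proof of Theorem 2.9

Put $\eta_n=q\log p/n$ and $\Pi=I-u_0u_0^{\rm T}$.

**Step one: the design.** The vector $X_j-(\delta_j/\Delta_p^2)X\beta^*$ has independent centered normal entries with variance at most $\ell$, and its image under $\Pi$ is $\Pi X_j$. Also $X\beta^*/\Delta_p\sim\mathrm N(\sqrt{n\omega_n}\,u,I_d)$. Chi-square tail bounds show that, with probability $1-O(p^{-1})$, the inequality in (C3) holds together with
$$\max_j\|\Pi X_j\|^2\le4\ell n,\qquad \frac12\le\frac{\|X\beta^*\|^2}{\Delta_p^2(d+n\omega_n)}\le2 .$$
This event is determined by $T$. On it, (2.1) gives $c^2\ge n\omega_n/2$.

**Step two: the linear model.** Fix such a design and write
$$y_c=aX\beta^*+\xi,\qquad \xi=\Pi\varepsilon,\qquad a=\frac{c+u_0^{\rm T}\varepsilon}{\|X\beta^*\|}.$$
Let $s=\|\xi\|/\sqrt n$. Normal and chi-square tail bounds give, with probability $1-O(p^{-1})$,
$$a\ge\frac1{C\Delta_p},\qquad\frac12\le s\le2,\qquad\frac{\|X^{\rm T}\xi\|_\infty}n\le\frac{\lambda_0}4\le\frac{\lambda_0s}2 .$$

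We now use the argument of [5]. Let $a\beta^*+v$ be any solution of (2.3) with response $y_c$, and put $\hat s=\|\xi-Xv\|/\sqrt n$. Convexity and optimality give
$$s-\tfrac12\lambda_0\|v\|_1\le\hat s\le s+\lambda_0(\|v_S\|_1-\|v_{S^c}\|_1).$$
Thus $\|v_{S^c}\|_1\le3\|v_S\|_1$, and
$$\gamma\|v\|^2\le\frac{\|Xv\|^2}n=\hat s^2-s^2+\frac{2\xi^{\rm T}Xv}n\le6s\lambda_0\sqrt q\,\|v\|+\lambda_0^2q\|v\|^2 .$$
By (C1), $\|v\|\le C\sqrt{\eta_n}$. Hence every solution has a positive multiple $\beta$ with
$$\|\beta-\beta^*\|\le C\Delta_p\sqrt{\eta_n},\qquad\|\beta-\beta^*\|_1\le C\Delta_p\sqrt{q\eta_n}. \tag{4.9}$$
The indicator that this property fails is a least squares statistic. By Theorem 2.2, the property holds for the labels with probability $1-O(p^{-1})$.

**Step three: the error rate.** Write $\|v\|_\Sigma^2=v^{\rm T}\Sigma v$, and put
$$\hat\Delta=\frac{\delta^{\rm T}\beta}{\|\beta\|_\Sigma},\qquad z=\frac{(\hat\mu-\mu)^{\rm T}\beta}{\|\beta\|_\Sigma}.$$
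Then $2R_n=\Phi(-\hat\Delta/2+z)+\Phi(-\hat\Delta/2-z)$.

For large $n$, (4.9) gives $\hat\Delta>0$ and $\|\beta\|_\Sigma\ge\Delta_p/2$. The number $\Delta_p^2-\hat\Delta^2$ is the squared $\Sigma$-distance from $\beta^*$ to the line through $\beta$. Hence $0\le\Delta_p-\hat\Delta\le C\Delta_p\eta_n$.

With probability $1-O(p^{-1})$, normal tail bounds also give
$$|(\hat\mu-\mu)^{\rm T}\beta^*|\le C\Delta_p\sqrt{\log p/n},\qquad\|\hat\mu-\mu\|_\infty\le C\sqrt{\log p/n}.$$
Together with (4.9), these imply $|z|\le C\sqrt{\eta_n}$.

The function $\log\Phi$ is concave, and its slope $m$ at $-\Delta_p/2$ is at most $1+\Delta_p/2\le C\Delta_p$. Bounding it by its tangent there, we obtain
$$\frac{R_n}R\le e^{m(\Delta_p-\hat\Delta)/2}\cosh(mz)\le\exp(C\Delta_p^2\eta_n).$$
Finally, $R\le e^{-\Delta_p^2/8}$ and $\eta_n\to0$. For large $n$ this gives $R_n-R\le C\eta_n\Delta_p^2e^{-\Delta_p^2/16}\le C\eta_n$. □
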